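# On a Direct Proof of the Impossibility of Global Stabilization under the Ważewski Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of a theorem of Polekhin on continuous semi-processes. Suppose that an open subset of the extended phase space has only strict egress points and contains a fixed neighborhood of a uniformly stable equilibrium at all times. Suppose also that, at the initial moment, a path through this set joins the equilibrium to an egress point. Then the equilibrium is not globally attractive. We specify one initial point on the path and show, by passing to the limit, that its solution stays in the set and never enters a certain neighborhood of the equilibrium. No retraction is constructed, and the condition on egress points is applied to this solution only. The proof also covers Polekhin's version of the theorem for invariant manifolds.

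## 1. Introduction

A feedback that stabilizes an equilibrium locally may fail to do so globally for topological reasons. Bhat and Bernstein [1] showed that a continuous semi-flow on a vector bundle over a closed manifold has no globally asymptotically stable equilibrium. Their theorem does not cover non-autonomous systems, nor a pendulum confined above a plane of support.

Polekhin treated such problems by the Ważewski method [2]. In [3] he considered several controlled pendulums and, assuming that a Lyapunov function exists, found solutions that never fall and stay away from the upright position. In [4, Theorem 2.13] he obtained a general obstruction for semi-processes, with uniform stability in place of the Lyapunov function. Its main hypothesis is that all egress points of an open set $W$ surrounding the equilibrium are strict.

The proof in [4], which is the simplest one known to us, goes by contradiction. One takes a path of initial points and assumes that every solution from it that stays in $W$ tends to the equilibrium. Each point of the path is sent to one of the two endpoints, according to whether its solution leaves $W$. This map is then shown to be continuous, by a separate argument for each of its two values, which gives a retraction of a segment onto its boundary.

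We dispense with the assumption of convergence, the map and the proof of its continuity. We take the infimum of those parameters on the path whose solutions leave $W$, and study the corresponding solution alone. It inherits one closed condition from each side:

- As a limit of solutions that stay in $W$, it stays in $\overline W$. Since egress is strict, it stays in $W$.
- As a limit of solutions that leave $W$ later and later, it never comes close to the stable equilibrium.

This locates the required solution. It also shows that the solution is separated from the equilibrium for all time, whereas the conclusion in [4] is non-convergence.

The tools are classical. Taking the extreme value of a parameter is a standard device of the shooting method [5], and a continuity argument of this kind was applied to the inverted pendulum by Courant and Robbins [6]. Our last step is close in spirit to Ura's description of stability by prolongations (see [7]). The theorem, and the idea of using uniform stability to trap solutions inside $W$, belong to [4]. Our contribution is the direct argument.

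Section 2 contains the definitions, the proof, which uses no result of [1–7], and a version of the statement with no condition on egress points. Section 3 contains examples.

## 2. Results

### 2.1. Semi-processes and egress points

We follow the setting of [4], except that $M$ may be any topological space. A *continuous semi-process* on $M$ is a continuous map
$$
\Phi\colon M\times\mathbb R\times[0,\infty)\to M,\qquad (x,t_0,t)\mapsto\Phi_{t_0,t}(x),
$$
such that $\Phi_{t_0,0}=\mathrm{id}$ and $\Phi_{t_0,t+r}=\Phi_{t_0+t,r}\circ\Phi_{t_0,t}$ for $t,r\geqslant0$. The *trajectory* of $x\in M$ is the curve $t\mapsto(\Phi_{0,t}(x),t)$, $t\geqslant0$.

Let $W\subset M\times\mathbb R$ be open. A trajectory that starts in $W$ and does not stay there has a first point outside $W$, and this point lies on $\partial W$.

**Definition 2.1.** Such a first point $(y,\tau)$ is called an *egress point*. It is *strict* if $(\Phi_{\tau,r}(y),\tau+r)\notin\overline W$ for all sufficiently small $r>0$. A point $(y,0)\in\partial W$ with the latter property is also counted as an egress point, and as a strict one. The sets of egress points and of strict egress points are denoted by $W^-$ and $W^{--}$.

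**Definition 2.2.** A point $x_0\in M$ is an *equilibrium* if $\Phi_{t_0,t}(x_0)=x_0$ for all $t_0,t\geqslant0$. It is *uniformly stable* if for every open $U\ni x_0$ there is an open $V\ni x_0$ such that $\Phi_{t_0,t}(V)\subset U$ for all $t_0,t\geqslant0$. It is *globally attractive* if $\Phi_{0,t}(x)\to x_0$ as $t\to\infty$ for every $x\in M$.

### 2.2. Main results

The following statement contains [4, Theorem 2.13].

**Theorem 2.3.** *Let $\Phi$ be a continuous semi-process on $M$, and let $W\subset M\times\mathbb R$ be an open set with $W^-=W^{--}$. Let $x_0$ be a uniformly stable equilibrium having an open neighborhood $U$ with $U\times\mathbb R\subset W$. Let $s\mapsto x_s$, $s\in[0,1]$, be a continuous path starting at $x_0$ such that $(x_s,0)\in W$ for $s<1$ and $(x_1,0)\in W^{--}$.*

*Then there are a parameter $a\in[0,1]$ and an open set $V\ni x_0$ such that*
$$
(\Phi_{0,t}(x_a),t)\in W\quad\text{and}\quad\Phi_{0,t}(x_a)\notin V\qquad\text{for all }t\geqslant0.
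$$
*In particular, $x_0$ is not globally attractive.*

*Proof.* Write $z(s,t)=(\Phi_{0,t}(x_s),t)$. This map is continuous. Choose $V$ for $U$ as in Definition 2.2. Since $U\times\mathbb R\subset W$,
$$
\Phi_{0,t}(x_s)\in V\quad\Longrightarrow\quad z(s,t')\in W\ \text{ for all }t'\geqslant t. \tag{1}
$$
As $z(1,0)\notin W$, we can put
$$
a=\inf\{s\in[0,1]\colon z(s,t)\notin W\text{ for some }t\geqslant0\}. \tag{2}
$$

(i) The trajectory of $x_a$ lies in $\overline W$. For $a=0$ this follows from (1) with $t=0$. For $a>0$, let $s\uparrow a$ in the inclusion $z(s,t)\in W$.

(ii) Hence this trajectory contains no point of $W^{--}=W^-$. So $a\neq1$, and the trajectory starts in $W$ and never leaves it.

(iii) By (2), there are $s_n\to a$ and $t_n\geqslant0$ with $z(s_n,t_n)\notin W$. Then $t_n\to\infty$, because a finite limit point $T$ of this sequence would give $z(a,T)\notin W$. Fix $t\geqslant0$. As soon as $t_n\geqslant t$, we have $\Phi_{0,t}(x_{s_n})\notin V$ by (1). Since $V$ is open, in the limit $\Phi_{0,t}(x_a)\notin V$. $\qquad\blacksquare$

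The equilibrium served only to provide an open set $V\ni x_0$ with property (1). Therefore the proof also gives the result on invariant manifolds, [4, Theorem 2.14], where the openness of $W$ is implicit.

Let $M=S\times N$ and $p\in S$. An invariant set $\{p\}\times N$ is *uniformly stable* if for every open $U\subset S$ containing $p$ there is an open $V'\subset S$ containing $p$ such that $\Phi_{t_0,t}(V'\times N)\subset U\times N$ for all $t_0,t\geqslant0$. It is *globally attractive* if the $S$-component of $\Phi_{0,t}(x)$ tends to $p$ for every $x\in M$.

**Theorem 2.4.** *Let $\Phi$ be a continuous semi-process on $M=S\times N$, and let $W\subset M\times\mathbb R$ be an open set with $W^-=W^{--}$. Let $\{p\}\times N$ be a uniformly stable invariant set, and let $U\times N\times\mathbb R\subset W$ for some open $U\ni p$. Let $s\mapsto x_s$, $s\in[0,1]$, be a continuous path such that $x_0\in\{p\}\times N$, $(x_s,0)\in W$ for $s<1$, and $(x_1,0)\in W^{--}$.*

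*Then the trajectory of some $x_a$ stays in $W$, and its $S$-component never enters a certain neighborhood of $p$. In particular, $\{p\}\times N$ is not globally attractive.*

*Proof.* Choose $V'$ for $U$. The open set $V=V'\times N$ contains $x_0$ and satisfies (1). Define $a$ by (2) and apply steps (i)–(iii). $\qquad\blacksquare$

### 2.3. Remarks on the condition $W^-=W^{--}$

This condition was used only in step (ii), and only for the trajectory of $x_a$. Omitting that step gives a statement about an arbitrary open set.

**Proposition 2.5.** *Let $\Phi$ be a continuous semi-process on $M$, let $W\subset M\times\mathbb R$ be open, and let $s\mapsto x_s$, $s\in[0,1]$, be a continuous path. Suppose that (1) holds for an open set $V\ni x_0$ and that the trajectory of $x_1$ is not contained in $W$. Define $a$ by (2). Then the trajectory of $x_a$ lies in $\overline W$. Moreover, it meets $\partial W$, or else $\Phi_{0,t}(x_a)\notin V$ for all $t\geqslant0$.*

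*Proof.* The first claim is step (i). If the trajectory does not meet $\partial W$, then it lies in $W$ and step (iii) applies. $\qquad\blacksquare$

In applications, then, there is no need to determine $W^-$ and $W^{--}$. It is enough to exclude a trajectory that touches $\partial W$ while remaining in $\overline W$ forever.

## 3. Examples

### 3.1. Two model systems

Both cases of Proposition 2.5 occur. Consider first $\dot x=-\sin x$ on $\mathbb R$, with $W=\{|x|<3\pi/2\}\times\mathbb R$ and $x_s=3\pi s/2$. The trajectory of $x_s$ stays in $W$ exactly when $x_s\leqslant\pi$. Thus (2) selects the unstable equilibrium $x_a=\pi$, which stays in $W$ and away from the origin.

Now consider $\ddot y+2\dot y+y=0$, with $W=\{(y,\dot y,t)\colon|y|<1\}$ and $x_s=(0,3s)$. The solutions are $y=3s\,te^{-t}$, so $a=e/3$, and the trajectory of $x_a$ touches $\partial W$ at $t=1$. Here the origin is globally asymptotically stable, and (2) finds an egress point that is not strict.

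### 3.2. The inverted pendulum

Following [3, 4], consider a pendulum controlled by a horizontal acceleration $u$ of the pivot and a torque $v$:
$$
\ddot\varphi=u(\varphi,\dot\varphi,t)\sin\varphi-\cos\varphi+v(\varphi,\dot\varphi,t).
$$
Assume that $u$ and $v$ are continuous, that the equation defines a continuous semi-process on $\mathbb R^2$, and that $(\pi/2,0)$ is a uniformly stable equilibrium. Assume also that
$$
v(0,0,t)<1,\qquad v(\pi,0,t)>-1\qquad\text{for all }t>0. \tag{3}
$$

Take $W=\{(\varphi,\dot\varphi,t)\colon0<\varphi<\pi\}$ and $x_s=((1-s)\pi/2,\,-s)$. Uniform stability gives a set $V$ satisfying (1). By Proposition 2.5, the solution starting at $x_a$ satisfies $0\leqslant\varphi(t)\leqslant\pi$ for all $t\geqslant0$. The solution starting at $x_1=(0,-1)$ does not, so $a<1$ and $0<\varphi(0)<\pi$.

If $\varphi(T)=0$ for some $T>0$, then $T$ is a point of minimum. Hence $\dot\varphi(T)=0$ and $0\leqslant\ddot\varphi(T)=v(0,0,T)-1$, contrary to (3). Likewise, $\varphi(T)=\pi$ would give $0\geqslant\ddot\varphi(T)=v(\pi,0,T)+1$. So the trajectory does not meet $\partial W$, and the solution never enters $V$. We recover the obstruction found in [3, 4]: along this solution the rod is never horizontal, and the state does not approach the upright equilibrium.

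## 4. Conclusion

Under the hypotheses of Theorem 2.3, the solution that prevents global stabilization is given by formula (2). The verification needs only the existence of an infimum, the Bolzano–Weierstrass theorem on the time axis, and the fact that closed sets contain their limits. Because it follows a single solution, the same argument covers invariant manifolds and shows what the Ważewski condition is needed for: it rules out a contact of this solution with the boundary.
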